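# A polynomial-size second-order cone formulation for conic quadratic optimization with indicator variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the epigraph of a diagonal conic quadratic function of $n$ nonnegative variables. The variables have no upper bounds, and each is switched on and off by an otherwise unconstrained indicator. Gómez described the closed convex hull of this set by $n!$ inequalities, each represented with $n$ second-order cones. We prove that the same hull has an exact extended formulation, with real coefficients, that uses $O(n^{16}\log n)$ variables, linear constraints and three-dimensional second-order cones. The bound does not depend on the data. It also holds for continuous variables of free sign, and for the binary mean-risk set with a positive constant term. The proof decomposes the slack of the valid inequalities into polynomially many squares of two-term expressions.

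**Keywords** Conic quadratic optimization · Indicator variables · Extended formulations · Submodularity

**Mathematics Subject Classification** 90C11 · 90C25 · 90C57

## 1 Introduction

Let $N=\{1,\dots,n\}$, $c\in\mathbb R^N$ and $\sigma\ge 0$. This paper concerns the size of exact convex formulations for the mixed-integer set

$$X_\sigma=\Big\{(x,y,t)\in\{0,1\}^N\times\mathbb R_+^N\times\mathbb R_+:\ \sqrt{\sigma^2+\sum_{i\in N}(c_iy_i)^2}\le t,\ \ y_i(1-x_i)=0\ \ \forall i\in N\Big\}.$$

The square root measures risk, and the indicators carry fixed charges or sparsity requirements. The set is therefore a building block of mean-risk, chance-constrained and robust models [3, 10].

For the pure-binary analogue of $X_\sigma$, Atamtürk and Narayanan [4] obtain the convex hull from extended polymatroid inequalities, one for each permutation of $N$. Atamtürk and Jeon [3] lift these inequalities to bounded continuous variables with indicators. Gómez [10, Theorem 1] determines the closed convex hull of $X_\sigma$ itself. His description has one nonlinear inequality for each permutation, and its second-order cone (SOCP) representation has $n\cdot n!$ cones. Disjunctive programming [5] gives a formulation of size $O(n2^n)$. Both are exponential, although a linear function can be minimized over $X_\sigma$ in $O(n\log n)$ time [10].

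Related work has mostly treated other sets. The hulls in [2, 7, 13] concern conic sets whose continuous variables are not controlled by indicators, and they are expressed through envelopes of set functions. For convex quadratic functions with indicators, Wei et al. [17] reduce convexification to one semidefinite constraint and a polytope with exponentially many vertices. Polynomial-size SOCP formulations are known when the quadratic has low rank, or when its Hessian or inverse Hessian has a tree structure [6, 12]. We are not aware of an exact SOCP formulation of subexponential size for the hull of $X_\sigma$.

We prove two results.

1. For all $\sigma\ge0$ and $c$, the closed convex hull of $X_\sigma$ has an exact SOCP formulation of size $O(n^{16}\log n)$.
2. The same bound holds when $y$ is free in sign, and for the pure-binary set of [4] when $\sigma>0$.

These results count variables and constraints. We do not bound the encoding length of the coefficients, and the formulation is too large for computation. Upper bounds on $y$ and side constraints on $x$ are not covered.

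The proof uses the correspondence between extended formulations and factorizations of the slack. It is due to Yannakakis [18] for polytopes and to Gouveia, Parrilo and Thomas [11] for general cones. For second-order cones it amounts to writing the slack as a sum of squares of rank-two expressions. Scheiderer [15, 16] uses this form to prove SOCP-representability of planar and of smooth, positively curved convex semialgebraic sets. Here the difficulty is to keep the number of squares polynomial.

Section 2 reduces the problem to such a decomposition. Section 3 constructs it and proves the main theorem. Section 4 treats the related sets, and Section 5 concludes.

**Notation** As in [10], $\operatorname{conv}(\cdot)$ is the closed convex hull. For a vector $z$ and $S\subseteq N$, we write $z(S)=\sum_{i\in S}z_i$, $z_S$ for the subvector indexed by $S$, and $z_{[k]}$ for the $k$-th largest entry. The incidence vector of $S$ is $\mathbf 1_S$, the indicator of a condition is $\mathbb 1[\cdot]$, and $a_+=\max\{a,0\}$. We assume $n\ge2$, and constants in $O(\cdot)$ are absolute. A set has an *SOCP formulation of size* $\ell$ if it is the projection of the solution set of a system with at most $\ell$ variables, linear constraints and three-dimensional second-order cone constraints.

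## 2 Valid inequalities for $X_\sigma$ and their slack

If $\sigma=0$, then $\operatorname{conv}(X_\sigma)$ is given by the bounds and the conic constraint alone [10, Proposition 1], which yields a formulation of size $O(n)$. An index with $c_i=0$ contributes only a factor $[0,1]\times\mathbb R_+$ to the hull. After scaling $y$ and $t$, we may thus assume that $\sigma=1$ and $c_i=1$ for all $i$. We call the resulting set $X$.

### 2.1 Linear inequalities for $X$

Let $v=((1),\dots,(n))$ be a permutation of $N$. Add a first element $(0)=0$ and a last element $(n+1)=n+1$, with $x_0=1$ and $x_{n+1}=0$. We write $i<_vj$ if $i$ comes before $j$, and $i^-$ for the element immediately before $i$. Sums such as $\sum_{j\le_v i}$ and $\sum_{i<_vj}$ run over elements of $N$.

For a sequence $g$ indexed by $N\cup\{0\}$, put $\Delta_ig=g_i-g_{i^-}$ and

$$\mathcal L(g):=g_0+\sum_{i\in N}x_i\Delta_ig=g_{(n)}-\sum_{i\in N}(1-x_i)\Delta_ig=\sum_{k=0}^n\big(x_{(k)}-x_{(k+1)}\big)g_{(k)}.\tag{1}$$

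The map $\mathcal L$ is linear and sends a constant sequence to its value. Functions of sequences are applied entrywise.

For $b\in\mathbb R^N_+$ with $\|b\|<1$, let $\theta_i=\sqrt{1-\sum_{j\le_vi}b_j^2}$, and consider the linear inequality

$$b'y+\mathcal L(\theta)\le t.\tag{2}$$

The next proposition restates the hull description of [10] in linear form. We prove it by Lovász's argument [14].

**Proposition 1** *If $(x,y,t)\in[0,1]^N\times\mathbb R^N_+\times\mathbb R$ satisfies (2) for all $v$ and $b$, then it belongs to $\operatorname{conv}(X)$.*

*Proof* By continuity, the point also satisfies (2) when $\|b\|=1$. We show that it satisfies every inequality $a'x-b'y+\Omega t\ge a_0$ that is valid for $X$. Validity forces $\Omega\ge0$. If $\Omega=0$, then $b\le 0$ and the inequality follows from the bounds.

Otherwise, scale so that $\Omega=1$. Setting a coordinate of $y$ to zero preserves membership in $X$. Replacing the negative entries of $b$ by zero therefore gives a stronger valid inequality, so assume $b\ge0$.

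The infimum of $\sqrt{1+\|y\|^2}-b'y$ over $y\ge 0$ supported on $S$ is $\sqrt{1-\|b_S\|^2}$ if $\|b_S\|\le1$, and $-\infty$ otherwise (see [10, Proposition 2]). Hence $\|b\|\le1$ and $a_0\le a(S)+\sqrt{1-\|b_S\|^2}$ for all $S$. Choose $v$ so that $x_{(1)}\ge\dots\ge x_{(n)}$. Averaging these bounds over the sets $S=\{(1),\dots,(k)\}$ with multipliers $x_{(k)}-x_{(k+1)}$ gives

$$a_0\le a'x+\mathcal L(\theta)\le a'x-b'y+t.\qquad\square$$

From now on $x\in\{0,1\}^N$ and $y\geq 0$, with $y_i(1-x_i)=0$ for all $i$, unless stated otherwise. Write $s=\sqrt{1+\|y\|^2}$. The *slack* of (2) is

$$G(x,y;v,b):=s-b'y-\mathcal L(\theta).$$

We use two identities. Since $\mathcal L(\theta^2)=1-\sum_ix_ib_i^2$, expanding the squares gives

$$\frac{2G}{s}=\mathcal L\big((1/s-\theta)^2\big)+\sum_{i\in N}x_i(y_i/s-b_i)^2.\tag{3}$$

Moreover, every sequence $g$ satisfies

$$\mathcal L(g^2)=\mathcal L(g)^2+2\sum_{i<_vj}(1-x_i)x_j\,\Delta_ig\,\Delta_jg.\tag{4}$$

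To check (4), subtract a constant so that $g_0=0$. Then use $\Delta_j(g^2)=(\Delta_jg)^2+2\Delta_jg\sum_{i<_vj}\Delta_ig$ and $x_j^2=x_j$. Together, (3) and (4) show that $G\ge0$, so the inequalities (2) are valid.

### 2.2 Sums of binomial squares

We regard $G$ as an infinite matrix with rows $(x,y)$ and columns $(v,b)$. The following terms apply to any sets of rows and columns.

**Definition 1** A *kernel* is a real function of a row and a column. Let $A,A_1,A_2$ depend only on the row, and let $B,B_1,B_2$ depend only on the column.

- A kernel $A+B$ is *additive*.
- A kernel $AB$ with $A,B\ge0$ is a *product*. It is a *weight* if also $A,B\le1$.
- A kernel $(A_1B_1+A_2B_2)^2$ is a *binomial square*.

We write $K\succeq K'$ if $K-K'$ is a sum of binomial squares. The number of squares is the *length* of this relation. $\square$

Products and squares of additive kernels are binomial squares. The square of an arbitrary kernel need not be one. We use the following facts without further comment.

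- Relations can be added and chained, and their lengths add.
- Multiplying a relation by a product preserves it and its length. So does a substitution that maps rows to rows and columns to columns.
- If $0\le\tilde A\le A$ and $0\le\tilde B\le B$, then $AB-\tilde A\tilde B=(A-\tilde A)B+\tilde A(B-\tilde B)$ is a sum of two products. In particular, this holds for $1-P$ when $P$ is a weight.
- A *rectangle* is the Cartesian product of a set of rows and a set of columns. A relation that holds on each rectangle of a finite partition holds everywhere, and the lengths add. To see this, extend all factors by zero.

**Lemma 1** *Let $A$ depend only on the row and $B$ only on the column.*

*(a) If $e,f$ are additive and $0\le e\le f$ pointwise, then $f^2-e^2$ is a sum of four products.*

*(b) $(A-B)^2\succeq(A_+-B_+)^2$, with length $O(1)$.*

*(c) Let $P_1,\dots,P_M$ be weights and let $e_0,\dots,e_M$ be additive. Put $e=\sum_{m=1}^MP_me_m$ and $V=\sum_{m=1}^MP_me_m^2$. Then, with length $O(M^2)$,*

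$$e^2\preceq MV\qquad\text{and}\qquad(e_0+e)^2\succeq\tfrac12e_0^2-3MV.$$

*(d) If $A,B$ take values in $\mathbb R^d$, with $A\ne0$ and $\|B\|=1$, then $\|A\|\succeq A'B$, with length $d$.*

*(e) If $A,B$ take values in $\mathbb R^n$, then $\sum_kA_{[k]}B_{[k]}\succeq A'B$, with length $O(n^2)$.*

*Proof* (a) A nonnegative additive kernel $A+B$ equals $(A-\inf A)+(B+\inf A)$, a sum of two products. Apply this to $f-e$ and $f+e$, and multiply.

(b) Split into four rectangles according to the signs of $A$ and $B$. The relation is immediate when the signs agree, and follows from (a) when they differ.

(c) We have the identities

$$MV\pm e^2=\sum_{m,k}P_m(1-P_k)e_m^2+\frac12\sum_{m,k}P_mP_k(e_m\pm e_k)^2,$$

$$\tfrac12e_0^2+2e_0e+2MV=\frac1{2M}\sum_m\Big(P_m(e_0+2Me_m)^2+(1-P_m)e_0^2\Big).$$

The first, with the minus sign, gives $e^2\preceq MV$. Adding the second to the first with the plus sign gives the other relation.

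(d) We have $\|A\|-A'B=\frac1{2\|A\|}\sum_i(A_i-\|A\|B_i)^2$.

(e) Apply the same sorting network with $O(n^2)$ comparators to $A$ and $B$. A comparator on positions $i,j$ increases the inner product of the current vectors by

$$(A_i-A_j)_+(B_j-B_i)_++(A_j-A_i)_+(B_i-B_j)_+.\qquad\square$$

Part (c) is a form of the diagonal dominance argument familiar from SOCP certificates [1]. Part (e) is Goemans's use of sorting networks [9]. Splitting a slack into rectangles and weights follows the communication view of extended formulations [8, 18].

### 2.3 From the slack to a formulation

We need the following case of the factorization theorem of [11]. We include a proof because $X$ is unbounded.

**Proposition 2** *If $G\succeq0$ with length $\ell$, then $\operatorname{conv}(X)$ has an SOCP formulation of size $O(n+\ell)$.*

*Proof* Write $G=\sum_{m=1}^\ell(A_m'B_m)^2$ with $A_m(x,y),B_m(v,b)\in\mathbb R^2$. Let $V_m$ be the span of all values of $B_m$. After an orthogonal projection, we may assume that $A_m$ takes values in $V_m$.

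Consider variables $x\in[0,1]^N$, $y\ge0$, $t\in\mathbb R$, $t_0\ge0$, and positive semidefinite $2\times2$ matrices $W_m$ with range in $V_m$, subject to

$$t-b'y-\mathcal L(\theta)=t_0+\sum_{m=1}^\ell B_m(v,b)'\,W_m\,B_m(v,b)\qquad\text{for all }(v,b).\tag{5}$$

Each semidefinite constraint is a three-dimensional second-order cone constraint, and the range conditions are linear. The equations (5) are linear in $O(n+\ell)$ variables, so $O(n+\ell)$ of them imply the rest.

Let $C$ be the projection of this system onto $(x,y,t)$. It is convex, and $C\subseteq\operatorname{conv}(X)$ by Proposition 1. Taking $W_m=A_mA_m'$ and $t_0=t-s$ shows that $X\subseteq C$.

It remains to show that $C$ is closed. For each $m$, use (5) at columns whose vectors $B_m$ form a basis of $V_m$. All terms on the right are nonnegative, so $t_0$ and $W_m$ stay bounded when $(x,y,t)$ does. Hence $C$ is closed, and $C=\operatorname{conv}(X)$. $\square$

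## 3 Compact formulation of $\operatorname{conv}(X_\sigma)$

We can now state the main result.

**Theorem 1 (Polynomial-size formulation)** *For every $\sigma\ge0$ and $c\in\mathbb R^N$, the set $\operatorname{conv}(X_\sigma)$ has an SOCP formulation of size $O(n^{16}\log n)$.*

By (3) and (4), $2G/s$ is a sum of $O(n^2)$ binomial squares and the single term $(1/s-\mathcal L(\theta))^2$. That term becomes a binomial square once $x$ is fixed, but fixing $x$ takes $2^n$ rectangles. We instead replace it by one binomial square and absorb the error into the other terms.

Section 3.1 does this when all entries of the row and the column are small. Section 3.2 extends the result to arbitrary columns and bounded $s$. Section 3.3 removes the bound on $s$.

### 3.1 Small entries

Let $\eta>0$ satisfy $\varepsilon:=(n+1)\eta\le1/2$. In this subsection the rows are the triples $(x,w,\alpha)$ with

$$x\in\{0,1\}^N,\qquad 1\le w\le\sqrt{1+\eta},\qquad 0\le\alpha_i\le\eta x_i\quad(i\in N).$$

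The columns are the triples $(v,\lambda,\zeta)$, where $v$ is a permutation, $1\le\lambda\le1+\varepsilon$ and $\zeta\in[0,\eta]^N$. Define

$$\Lambda=w^2+\alpha(N),\qquad u_j=\lambda-\sum_{i\le_vj}\zeta_i,\qquad d_i=\alpha_i-\zeta_i.$$

Errors will be measured against $D=D_0+D_1+D_2$, where

$$D_0=(\Lambda-\lambda)^2,\qquad D_1=\sum_{i\in N}x_id_i^2,\qquad D_2=\sum_{i<_vj}(1-x_i)x_j\zeta_i\zeta_j.$$

The kernel $D$ is a sum of $O(n^2)$ binomial squares, since $\mathbb 1[i<_vj]\zeta_i\zeta_j$ depends only on the column.

**Proposition 3** *There are $M=O(n^4)$ weights $P_m$ and additive kernels $e_m$ such that*

$$w-\mathcal L(\sqrt u)=\sqrt\Lambda-\sqrt\lambda-\frac12\sum_{i\in N}x_id_i+\varepsilon\sum_{m=1}^MP_me_m,\tag{6}$$

*and $P_me_m^2\preceq O(n^2)D$ with length $O(n^3)$ for each $m$. The constants do not depend on $\eta$.*

*Proof* Let $h(z)=\sqrt z-z/2$ and $\mu(z,z')=1/(\sqrt z+\sqrt{z'})-1/2$. For $z,z'\in[1-\varepsilon,1+\varepsilon]$,

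$$h(z)-h(z')=(z-z')\mu(z,z'),\qquad|\mu(z,z')|\le\varepsilon,\qquad1\le\sqrt z+\sqrt{z'}\le3.\tag{7}$$

All arguments of $h$ and $\mu$ below lie in this interval.

*Step 1: telescoping over thresholds.* Introduce two symbols $\top,\bot$, with $\alpha_\top=\zeta_\top=\eta$ and $\alpha_\bot=\zeta_\bot=0$, so that $d_\top=d_\bot=0$. For $r\in N\cup\{\top,\bot\}$, define

$$\alpha^r_i=(\alpha_i-\alpha_r)_+,\qquad\zeta_i^r=(\zeta_i-\zeta_r)_+,\qquad U^r=\Lambda-\alpha^r(N),\qquad u_j^r=\lambda-\sum_{i\le_vj}\zeta_i^r,$$

and put $\Phi^r=h(U^r)-\mathcal L(h(u^r))$. Then $\Phi^\top=h(\Lambda)-h(\lambda)$ and $\Phi^\bot=h(w^2)-\mathcal L(h(u))$. Since $w^2-\mathcal L(u)=\Lambda-\lambda-\sum_ix_id_i$, we get

$$w-\mathcal L(\sqrt u)=\sqrt\Lambda-\sqrt\lambda-\frac12\sum_{i\in N}x_id_i+\Phi^\bot-\Phi^\top.$$

For each row, form a list consisting of $\top$, then the indices $i\in N$ with $x_i=1$ in nonincreasing order of $\alpha_i$, then $\bot$. Break ties by index. The difference $\Phi^\bot-\Phi^\top$ is the sum of $\Phi^q-\Phi^p$ over the consecutive pairs $(p,q)$ of this list.

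Fix one of the $O(n^2)$ possible pairs, and restrict attention to the rows in which $q$ directly follows $p$. Call a kernel *admissible* if it has the form $\varepsilon Pe$, where $P$ is a weight, $e$ is additive, and $Pe^2\preceq O(n^2)D$ with length $O(n^3)$. A kernel that is admissible on a rectangle stays admissible when extended by zero. It therefore suffices to write $\Phi^q-\Phi^p$ as a sum of $O(n^2)$ admissible kernels.

*Step 2: two estimates.* On these rows, $d_p^2\preceq D$ and $d_q^2\preceq D$. By Lemma 1(b) and (c),

$$x_i(\alpha_i^r-\zeta_i^r)^2\preceq x_i(d_i-d_r)^2\preceq4D\qquad(i\in N,\ r\in\{p,q\}).\tag{8}$$

Let $\tau=\max\{\zeta_p,\zeta_q\}$ and $\xi_i=\max\{\zeta_i^p,\zeta_i^q\}$. Then

$$\xi_i\le\zeta_i,\qquad|\zeta_i^q-\zeta_i^p|\le\min\{\xi_i,\tau\},\qquad\tau\xi_i/\eta\le\min\{\xi_i,\tau\}.\tag{9}$$

Call $i\in N$ *heavy* if $\zeta_i\ge\tau/2$, and *light* otherwise. This depends only on the column. We claim that

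$$\xi_i^2\preceq4D\qquad\text{on the rectangle where }x_i=1\text{ and }i\text{ is light.}\tag{10}$$

The columns with $\xi_i=0$ need no argument. For the others, note that $\alpha_p\ge\alpha_q$ and that $\alpha_i$ does not lie strictly between these two values. There are three rectangles to consider.

- If $\zeta_p\le\zeta_q$, then $\xi_i=\zeta_i-\zeta_p\le\zeta_q-\zeta_p\le d_p-d_q$.
- If $\zeta_p>\zeta_q$ and $\alpha_i\ge\alpha_p$, then $\xi_i\le\zeta_i\le\zeta_p-\zeta_i\le d_i-d_p$.
- If $\zeta_p>\zeta_q$ and $\alpha_i<\alpha_p$, then $\alpha_i\le\alpha_q$, so $\xi_i=\zeta_i-\zeta_q\le d_q-d_i$.

In each case Lemma 1(a) and (c) give (10). Relations (8) and (10) have length $O(n^2)$.

*Step 3: removing the light indices.* Put $\bar g=h(U^q)-h(U^p)$ and $g_j=h(u_j^q)-h(u_j^p)$, so that $\Phi^q-\Phi^p=\bar g-\mathcal L(g)$. Let $J$ consist of $0$ and the heavy indices. Let $i^+$ be the first heavy index after $i$ in the order $v$, or $n+1$ if there is none.

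If $x_i$ is replaced by $x_{i^+}$ for every light $i$, the last expression in (1) becomes $\sum_{j\in J}(x_j-x_{j^+})g_j$. Its coefficients sum to one. Hence

$$\Phi^q-\Phi^p=\sum_{j\in J}(x_j-x_{j^+})(\bar g-g_j)-\sum_{i\text{ light}}(x_i-x_{i^+})\Delta_ig.\tag{11}$$

Split the second sum into $O(n^2)$ terms by fixing $i$, the index $k=i^+$, and the values $x_i\ne x_k$. Each term is supported on a rectangle, where it equals the column function $\pm\Delta_ig$. By (7), $|\Delta_ig|\le2\varepsilon\xi_i$.

If $x_i=1$, then $\xi_i^2\preceq4D$ by (10). If $x_i=0$, then $x_k=1$, so $k$ is a heavy element of $N$ after $i$. In that case $\xi_i^2\le\zeta_i\zeta_k\preceq D$. Thus all these terms are admissible.

*Step 4: the heavy indices.* Split the first sum in (11) in the same way, by fixing $j$, the index $k=j^+$, and the values $x_j\ne x_k$. We show that on each of these $O(n^2)$ rectangles, $\bar g-g_j$ is a sum of four admissible kernels.

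For $i\in N$, define the weights $Q_i^-=(1-x_i)\mathbb 1[i\le_vj]$ and $Q_i^+=x_i\mathbb 1[j<_vi]$. We claim that, with length $O(n^2)$,

$$Q_i^\pm\,\xi_i\min\{\xi_i,\tau\}\preceq4D.\tag{12}$$

It suffices to check this where the weight equals one.

- Suppose $Q_i^-=1$. Let $j^*\in\{j,k\}$ have $x_{j^*}=1$. Then $j^*\notin\{0,i,n+1\}$, so $j^*$ is heavy and comes after $i$. Hence $\xi_i\tau\le2\zeta_i\zeta_{j^*}\preceq2D$.
- Suppose $Q_i^+=1$ and $i$ is heavy, so that $k\le_vi$. Let $j^*\in\{j,k\}$ have $x_{j^*}=0$. Then $j^*\notin\{0,i,n+1\}$, so $j^*$ is heavy and comes before $i$. Again $\xi_i\tau\le2\zeta_i\zeta_{j^*}\preceq2D$.
- If $Q_i^+=1$ and $i$ is light, use (10).

This proves (12). Next, for $r\in\{p,q\}$, the additive kernel $f^r:=U^r-u_j^r$ satisfies

$$f^r=(\Lambda-\lambda)-\sum_{i\in N}x_i(\alpha_i^r-\zeta_i^r)+\sum_{i\in N}(Q_i^--Q_i^+)\zeta_i^r.$$

Apply Lemma 1(c) to this expression. Apply it also to $f^q-f^p$, where the last sum has the coefficients $\zeta_i^q-\zeta_i^p$. Each has $O(n)$ terms. By (9), both $(\zeta_i^q-\zeta_i^p)^2$ and $(\tau/\eta)(\zeta^r_i)^2$ are at most $\xi_i\min\{\xi_i,\tau\}$. Using (8), (12) and $\tau\le\eta$, we obtain, with length $O(n^3)$,

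$$(f^q-f^p)^2\preceq O(n^2)D,\qquad\frac\tau\eta\,(f^r)^2\preceq O(n^2)D.\tag{13}$$

By (7),

$$\bar g-g_j=\mu(U^q,U^p)\,(f^q-f^p)+(u_j^q-u_j^p)\,e,\qquad e:=\mu(U^q,U^p)-\mu(u_j^q,u_j^p).\tag{14}$$

The positive and negative parts of $\mu(U^q,U^p)/\varepsilon$ are weights. By (13), the first term of (14) is therefore a sum of two admissible kernels.

For the second term, $|u_j^q-u_j^p|\le n\tau\le\varepsilon\tau/\eta$. The positive and negative parts of $(u_j^q-u_j^p)/\varepsilon$ are thus weights bounded by $\tau/\eta$. The kernel $e$ is additive. It equals $1/A-1/B$, where $A=\sqrt{U^q}+\sqrt{U^p}\ge1$ and $B=\sqrt{u_j^q}+\sqrt{u_j^p}\ge1$. Therefore

$$e^2=\frac{(A-B)^2}{A^2B^2}\preceq(A-B)^2\preceq2\sum_{r\in\{p,q\}}\Big(\sqrt{U^r}-\sqrt{u_j^r}\Big)^2\preceq2\sum_{r\in\{p,q\}}(f^r)^2.$$

The last step applies Lemma 1(a) to $1\le\sqrt{U^r}+\sqrt{u_j^r}$. By (13), $(\tau/\eta)e^2\preceq O(n^2)D$. The second term of (14) is thus also a sum of two admissible kernels. $\square$

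**Proposition 4** *There is an absolute constant $\kappa\in(0,1/4]$ such that, for $\eta=\kappa n^{-6}$,*

$$\mathcal L\big((w-\sqrt u)^2\big)+\frac1{4\eta}\sum_{i\in N}x_i(\alpha_i-\zeta_i)^2\succeq0\tag{15}$$

*with length $O(n^8)$.*

*Proof* Any $\kappa\le1/4$ ensures that $\varepsilon\le1/2$. We have $\Delta_i(w-\sqrt u)=\zeta_i/(\sqrt{u_{i^-}}+\sqrt{u_i})\ge\zeta_i/3$, so (4) gives

$$\mathcal L\big((w-\sqrt u)^2\big)\succeq\big(w-\mathcal L(\sqrt u)\big)^2+\tfrac29D_2.$$

Apply Lemma 1(c) to (6) with $e_0=\sqrt\Lambda-\sqrt\lambda$. The other $M+n=O(n^4)$ terms have weights $x_i$ and $P_m$, and additive parts $-d_i/2$ and $\varepsilon e_m$. Also $9e_0^2\succeq D_0$, by Lemma 1(a) and (7). Consequently, with length $O(n^8)$,

$$\big(w-\mathcal L(\sqrt u)\big)^2\succeq\tfrac1{18}D_0-O(n^4)\Big(D_1+\varepsilon^2\,O(n^6)\,D\Big).$$

Since $\varepsilon\le2n\eta$, there is an absolute constant $C$ such that the left side of (15) is

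$$\succeq\ \tfrac1{18}D_0+\Big(\frac1{4\eta}-Cn^4\Big)D_1+\tfrac29D_2-Cn^{12}\eta^2D.$$

Choose $\kappa$ with $C\kappa^2\le1/18$ and $1/(4\kappa)\ge C+1$. Then $D_0$, $D_1$ and $D_2$ all have nonnegative total coefficients. $\square$

### 3.2 Points of bounded norm

We return to the slack $G$, and fix $\eta$ as in Proposition 4.

**Proposition 5** *Let $T\ge2$. On the rows with $s\le T$ and all columns, $G\succeq0$ with length $O(n^{14}\log T)$.*

*Proof* Partition the rows into $O(\eta^{-1}\log T)$ classes, on each of which $\gamma^2/(1+\eta)\le s^2\le\gamma^2$ for a constant $\gamma>0$. It suffices to obtain length $O(n^8)$ on one class.

Put $w=\gamma/s$, $\hat u=\gamma^2\theta^2$ and $\phi(z)=(w-\sqrt z)^2$. Then $w^2\in[1,1+\eta]$, and (3) becomes

$$\frac{2\gamma^2}{s}\,G=\mathcal L(\phi(\hat u))+\sum_{i\in N}x_i(wy_i-\gamma b_i)^2.\tag{16}$$

We compare this with (15) for the truncated entries

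$$\alpha_i=\min\{w^2y_i^2,\eta\},\qquad\zeta_i=\min\{\gamma^2b_i^2,\eta\}.$$

First apply Lemma 1(b) to $\sqrt\eta-wy_i$ and $\sqrt\eta-\gamma b_i$. Then apply Lemma 1(a) to $\sqrt{\alpha_i}+\sqrt{\zeta_i}\le2\sqrt\eta$. This gives

$$(wy_i-\gamma b_i)^2\succeq\big(\sqrt{\alpha_i}-\sqrt{\zeta_i}\big)^2\succeq\frac1{4\eta}(\alpha_i-\zeta_i)^2.\tag{17}$$

Next we construct a sequence $u$ with decrements $\zeta_i$ by shortening the steps of $\hat u$ outside $[1,1+\eta]$. Let $\bar u_i$ be the projection of $\hat u_i$ onto this interval. Put $\hat p_i=(\hat u_i-1-\eta)_+$ and $\hat q_i=(1-\hat u_i)_+$, so that $\hat u=\bar u+\hat p-\hat q$. Since $\hat u$ is nonincreasing along $v$,

$$|\Delta_i\bar u|\le\zeta_i\le\gamma^2b_i^2=|\Delta_i\bar u|+|\Delta_i\hat p|+|\Delta_i\hat q|.$$

Choose $\omega_i\in[0,1]$ with $\zeta_i=|\Delta_i\bar u|+\omega_i(|\Delta_i\hat p|+|\Delta_i\hat q|)$, and set

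$$p_i=\sum_{j:\,i<_vj}\omega_j|\Delta_j\hat p|,\qquad q_i=\sum_{j\le_vi}\omega_j|\Delta_j\hat q|,\qquad u=\bar u+p-q.$$

These sequences depend only on the column. They satisfy $\Delta_iu=-\zeta_i$ and $\lambda:=u_0=\bar u_0+p_0\in[1,1+(n+1)\eta]$. Thus $(x,w,\alpha)$ and $(v,\lambda,\zeta)$ are a row and a column in the sense of Section 3.1.

Along $v$, the sequences $p$ and $\hat p-p$ are nonnegative and nonincreasing. The sequences $q$ and $\hat q-q$ are nonnegative and nondecreasing. Considering whether $\hat u_i$ lies above, in or below $[1,1+\eta]$, we find $\phi(\hat u_i)-\phi(u_i)=Y_i+Z_i$, where

$$Y_i=\phi(1+\eta+\hat p_i)-\phi(1+\eta+p_i),\qquad Z_i=\phi(1-\hat q_i)-\phi(1-q_i).$$

For every $w\in[1,\sqrt{1+\eta}]$, the function $z\mapsto\phi(1+\eta+z)$ is convex and nondecreasing on $\mathbb R_+$. The same holds for $z\mapsto\phi(1-z)$ on $[0,1]$. For such a function $\psi$, the increment $\psi(z+\delta)-\psi(z)$ is nonnegative and nondecreasing in both $z$ and $\delta\geq0$. Hence $Y$ is nonnegative and nonincreasing, and $Z$ is nonnegative and nondecreasing. By (1),

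$$\mathcal L(\phi(\hat u))-\mathcal L(\phi(u))=Y_{(n)}+\sum_{i\in N}(1-x_i)(-\Delta_iY)+Z_0+\sum_{i\in N}x_i\Delta_iZ.$$

Each of $Y_{(n)}$, $-\Delta_iY$, $Z_0$ and $\Delta_iZ$ is affine in $w$, with coefficients that depend only on the column. Each is nonnegative on $[1,\sqrt{1+\eta}]$, so interpolation between the endpoints writes it as a sum of two products. Therefore $\mathcal L(\phi(\hat u))\succeq\mathcal L(\phi(u))$ with length $O(n)$.

Combine this with (16), (17) and Proposition 4, and multiply by $s/(2\gamma^2)$. $\square$

### 3.3 Arbitrary points

To remove the bound on $s$, we split off the entries of $y$ that are much larger than all the remaining ones.

**Proposition 6** *$G\succeq0$ with length $O(n^{16}\log n)$.*

*Proof* For a row $(x,y)$, let $\rho_j=\sqrt{1+\sum_{i>j}y_{[i]}^2}$ for $j=0,\dots,n$. Let $k$ be the largest index with $y_{[k]}>5n\rho_k$, or $k=0$ if there is none. We have $\rho_n=1$, and $\rho_{j-1}\le6n\rho_j$ for $j>k$. Thus

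$$1\le\rho:=\rho_k\le T:=(6n)^n.$$

Partition the rows according to $k$. It suffices to obtain length $O(n^{15}\log n)$ for each value of $k$. For $k=0$ this is Proposition 5, so fix $k\ge1$.

Let $H$ index the $k$ largest entries of $y$, and let $\tilde y$ be $y$ with these entries set to zero. Let $I$ index the $k$ largest entries of $b$, with ties broken by index, and define $\tilde b$ in the same way. Put

$$R=\sqrt{1-\|b_I\|^2}>\|\tilde b\|,\qquad\Gamma=b(I)-b(H).$$

Apply Lemma 1(e) with $B=b$, first to $A=\mathbf 1_H$ and then to $A=y-\tilde y-5n\rho\mathbf 1_H\ge0$. This gives

$$\Gamma\succeq0,\qquad\sum_{j\le k}y_{[j]}b_{[j]}\succeq b'(y-\tilde y)+5n\rho\,\Gamma.\tag{18}$$

We also have the pointwise bounds

$$0\le\tilde y_i+1-x_i\le\rho\,\mathbb 1[i\notin H],\qquad0\le-\Delta_i\theta=\frac{b_i^2}{\theta_{i^-}+\theta_i}\le b_i.\tag{19}$$

The first holds because $x_i=1$ for $i\in H$, and $\tilde y_i=0$ when $x_i=0$.

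We now split the columns into two classes. In both we use Lemma 1(d) with $A=(y_{[1]},\dots,y_{[k]},\rho)$, whose norm is $s$.

*Case 1: $b_{[k]}<2R$.* Take $B=\big(b_{[1]},\dots,b_{[k-1]},\sqrt{b_{[k]}^2+R^2},0\big)$. We have $y_{[k]}\ge5n\rho$ and

$$\sqrt{b_{[k]}^2+R^2}-b_{[k]}\ge\frac{R}{\sqrt5+2}\ge\frac R5.$$

Hence $s\succeq\sum_{j\le k}y_{[j]}b_{[j]}+n\rho R$, and (18) yields

$$G\succeq n\rho R+5n\rho\,\Gamma-b'\tilde y-\mathcal L(\theta).$$

Now $\theta_{(n)}\le R$, and $b_i\le R$ for each of the at most $n-1$ indices outside $I$. By (1) and (19),

$$\begin{aligned}b'\tilde y+\mathcal L(\theta)&\preceq\theta_{(n)}+\sum_{i\in N}b_i(\tilde y_i+1-x_i)\\&\preceq\rho\big(R+b(N\setminus H)\big)=\rho\big(R+b(N\setminus I)+\Gamma\big)\preceq\rho\,(nR+\Gamma).\end{aligned}$$

Therefore $G\succeq(5n-1)\rho\,\Gamma\succeq0$, with length $O(n^2)$.

*Case 2: $b_{[k]}\ge2R$.* Take $B=(b_{[1]},\dots,b_{[k]},R)$. Together with (18), this gives

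$$G\succeq\rho R+5n\rho\,\Gamma-b'\tilde y-\mathcal L(\theta).\tag{20}$$

Let $\tilde\theta_i=\sqrt{R^2-\sum_{j\le_vi}\tilde b_j^2}$. The pair $(x,\tilde y)$ is a row with $\sqrt{1+\|\tilde y\|^2}=\rho\le T$, and $(v,\tilde b/R)$ is a column. Proposition 5 gives, with length $O(n^{15}\log n)$,

$$\rho R-\tilde b'\tilde y-\mathcal L(\tilde\theta)=R\cdot G(x,\tilde y;v,\tilde b/R)\succeq0.\tag{21}$$

We have $0<\tilde\theta\le\theta$ and $\tilde\theta_{(n)}=\theta_{(n)}$. For $i\notin I$, it follows that $|\Delta_i\tilde\theta|=b_i^2/(\tilde\theta_{i^-}+\tilde\theta_i)\ge|\Delta_i\theta|$. By (1) and (19),

$$\mathcal L(\theta)-\mathcal L(\tilde\theta)=\sum_{i\in N}(1-x_i)\big(|\Delta_i\theta|-|\Delta_i\tilde\theta|\big)\preceq\sum_{i\in I}(1-x_i)b_i.$$

Combining this with (18)–(21), we obtain

$$G\succeq5n\rho\,\Gamma-\sum_{i\in I}b_i(\tilde y_i+1-x_i)\succeq\rho\big(2\Gamma-b(I\setminus H)\big).$$

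Finally, $|I\setminus H|=|H\setminus I|$, so

$$2\Gamma-b(I\setminus H)=\sum_{i\in I\setminus H}(b_i-2R)+2\sum_{i\in H\setminus I}(R-b_i).$$

Here $H$ depends only on the row and $I$ only on the column. Also $b_i\ge2R$ on $I$, and $b_i\le R$ outside $I$. The right side is therefore a sum of $2n$ products, and $G\succeq0$. $\square$

*Proof (of Theorem 1)* By the reductions at the start of Section 2, it suffices to treat $X$. Propositions 2 and 6 give the required formulation. $\square$

## 4 Formulations for related sets

Let $X_\sigma^{\pm}$ be defined like $X_\sigma$, but with $y\in\mathbb R^N$.

**Corollary 1** *For every $\sigma\ge0$ and $c$, the set $\operatorname{conv}(X_\sigma^\pm)$ has an SOCP formulation of size $O(n^{16}\log n)$.*

*Proof* Let $C$ be the set of points $(x,y,t)$ for which there is $z$ with $-z\le y\le z$ and $(x,z,t)\in\operatorname{conv}(X_\sigma)$. It is convex, contains $X_\sigma^\pm$, and has a formulation of the stated size.

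Multiplying the continuous coordinates by fixed factors in $[-1,1]$ maps $X_\sigma$ into $X_\sigma^\pm$. Hence $C\subseteq\operatorname{conv}(X_\sigma^\pm)$. Factors in $[0,1]$ map $X_\sigma$ into itself, so one may always take $z=|y|$. Hence $C$ is closed, and $C=\operatorname{conv}(X^\pm_\sigma)$. $\square$

Next consider the binary mean-risk set

$$K_\sigma=\Big\{(x,t)\in\{0,1\}^N\times\mathbb R:\ \sqrt{\sigma^2+\sum_{i\in N}c_i^2x_i}\le t\Big\},$$

whose hull is described in [4] by $n!$ extended polymatroid inequalities and bounds.

**Corollary 2** *For every $\sigma>0$ and $c$, the set $\operatorname{conv}(K_\sigma)$ has an SOCP formulation of size $O(n^{16}\log n)$.*

*Proof* We may assume that $c\ge0$ and $\sigma^2+\|c\|^2=1$. The minimum of $t-c'y$ over the points of $X$ with $x=\mathbf 1_S$ is

$$\sqrt{1-\|c_S\|^2}=\sqrt{\sigma^2+\sum_{i\notin S}c_i^2}.$$

It is attained at $y_S=c_S/\sqrt{1-\|c_S\|^2}$. The affine map $(x,y,t)\mapsto(\mathbf 1_N-x,\,t-c'y)$ thus sends $X$ onto $K_\sigma$. The convex hull of $K_\sigma$ is a polyhedron and hence closed, so the map sends $\operatorname{conv}(X)$ onto $\operatorname{conv}(K_\sigma)$. Now apply Theorem 1. $\square$

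*Remark 1* Suppose a term $\|z\|^2$ is added under the square root in $K_\sigma$, where $z\in\mathbb R_+^m$ has no indicators. By [2, Proposition 5], the hull of the resulting set consists of the points $(x,z,t)$ for which there is $t_0$ with $(x,t_0)\in\operatorname{conv}(K_\sigma)$ and $\sqrt{t_0^2+\|z\|^2}\le t$; see also [13]. For $\sigma>0$, this hull therefore has an SOCP formulation of size $O(n^{16}\log n+m)$. $\square$

## 5 Conclusions

The closed convex hull of $X_\sigma$ can be represented exactly with polynomially many three-dimensional second-order cones, in place of the $n\cdot n!$ cones of [10]. The bound is independent of $\sigma$ and $c$. We have not tried to minimize the exponent, and a formulation small enough for branch-and-bound would probably need a different construction. Our argument also does not settle whether a polynomial-size SOCP formulation exists when the bounds $y_i\le x_i$ are imposed.
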